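# Fixed Universal Transformers with MLPs: Linear, Exponential, or Impossible

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Andoni and Hsu showed that one fixed transformer can simulate every $H$-head, $L$-layer transformer with gated MLPs of width $r$ through its input embedding. Their embedding dimension grows as $(2Hr)^L$, for every activation and for both designed and random weights. They left non-gated MLPs open. We show that, in their model, the answer depends on the activation. For ReGLU, dimension linear in $L$ suffices, yet random weights need dimension at least $H^L$. For SwiGLU, the optimal growth is $(Hr)^L$. For non-gated MLPs, we characterize the continuous activations that admit universal transformers. ReLU needs exponential dimension, squared ReLU needs only polynomial dimension, and GELU admits no universal transformer of any size.

## 1 Introduction

A *universal transformer*, as defined by Liu, Andoni and Hsu [1], has frozen weights and reproduces any transformer of a given shape once its linear input embedding is chosen appropriately. The notion parallels Valiant's universal circuits [2] and helps explain why training only the embeddings of a random transformer can succeed [3]. Universal circuits, however, are nearly as small as their targets, while the multi-head constructions in [1] are exponentially larger.

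MLPs widen this gap. For input dimension $D$, head dimension $d$ and gated MLPs of width $r$, the bound in [1, Theorems E.2 and E.3] is $m=O((2Hr)^L(D+d))$. The same bound covers every gate activation, and it covers designed and random weights alike. We ask how far it can be improved, and what happens without a gate.

**Our contributions.** We work with exact simulation in the model of those two theorems, which has no biases, residual connections or normalization.

- **Non-gated MLPs.** We answer the question left open in [1].

  **Theorem 1.1** (Informal version of Theorem 3.1). *A continuous activation $\sigma$ admits non-gated universal transformers for all shapes if and only if $\sigma(0)=0$ and, on each half-line, $\sigma$ is a finite combination of functions $|t|^\alpha\log^k|t|$.*

- **Polynomial embedding dimension.** For some standard activations, the exponential disappears.

  **Theorem 1.2** (Informal version of Theorems 3.4 and 3.5). *There are $H$-head, $L$-layer universal transformers with $m=L\cdot\mathrm{poly}(H,D,d,r)$ for ReGLU, and $m=L^3\cdot\mathrm{poly}(H,D,d,r)$ for squared ReLU.*

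- **A tight bound for SwiGLU.** The lower bound assumes nothing about how the simulation works.

  **Theorem 1.3** (Informal version of Theorem 4.1). *For SwiGLU with $Hr\ge2$ and $d\le D$, the smallest embedding dimension is $\Theta((Hr)^LD)$.*

- **Designed versus random weights.** At polynomial size, universality is not generic.

  **Theorem 1.4** (Informal version of Theorem 4.3). *For ReGLU and for squared ReLU, there is one target that a random transformer with $m<H^L$ almost surely cannot simulate.*

### 1.1 Related work

**Programming fixed transformers.** The closest work is [1], whose attention matching and backward construction we reuse. Its lower bound $m\ge H^{L/2}$ concerns attention-only models that are given the target's attention matrices. Theorem 3.4 also matches attention, and avoids that bound by using the MLPs. Other work steers fixed transformers through program tokens [4], soft prompts [5], or the order in which frozen blocks are applied [6]. None of these controls is available here.

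**The role of the activation.** Among continuous activations, universal approximation only requires that $\sigma$ not be a polynomial [7]. Exact questions are more sensitive. For example, Mijoski and Karbevski [8] show that gated and squared-ReLU MLPs cannot absorb a skip connection. Our characterization rests on a functional equation close to those studied by Laczkovich [9]. We have constant coefficients, but no regularity in the shifts.

**Identifiability.** Our lower bounds recover internal quantities from the input-output map, in the tradition of [10, 11, 12] and, for single-head attention, [13]. The simulator may be arbitrarily wide and degenerate, so we need coefficient identities that survive redundant units. We derive them from Ax's theorem [14], which Marcotte and Bruna [6] also apply to attention.

## 2 Preliminaries

**Notation.** Write $[k]=\{1,\dots,k\}$ and $t_+=\max(t,0)$. Tokens are rows, softmax acts on rows, and $\odot$ is the entrywise product. Our $D$ is the $d_{\rm in}$ of [1].

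### 2.1 Target transformer

A target of *shape* $(H,L,D,d,r)$ maps $X^0\in\mathbb R^{n\times D}$ to $X^L$. Layer $l$ first computes
$$A^{l,h}=\operatorname{softmax}\big(X^{l-1}W_Q^{l,h}(X^{l-1}W_K^{l,h})^\top\big),\qquad S^l=\sum_{h\in[H]}A^{l,h}X^{l-1}M^{l,h}.$$
Here $W_Q^{l,h},W_K^{l,h}\in\mathbb R^{D\times d}$, and $M^{l,h}\in\mathbb R^{D\times D}$ has rank at most $d$. It then applies one of
$$X^l=\big[\sigma(S^lW_g^l)\odot S^lW_u^l\big]W_d^l\quad\text{(gated)},\qquad X^l=\sigma(S^lW_g^l)W_d^l\quad\text{(non-gated)},$$
with $W_g^l,W_u^l\in\mathbb R^{D\times r}$ and $W_d^l\in\mathbb R^{r\times D}$. Within a layer, $g_j,u_j$ denote the columns of $W_g^l,W_u^l$, and $o_j$ denotes row $j$ of $W_d^l$. ReGLU and SwiGLU are the gated MLPs with $\sigma(t)=t_+$ and $\sigma(t)=t/(1+e^{-t})$ (SiLU), respectively.

### 2.2 Universal transformer

A *fixed model* performs the same computation on states $\tilde X^l,\tilde S^l\in\mathbb R^{n\times m}$. It has the same $H,L,d$, activation and MLP type. Its weights are
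$$R_Q^{l,h},R_K^{l,h}\in\mathbb R^{m\times d},\quad R_V^{l,h}\in\mathbb R^{m\times m},\quad R_g^l,R_u^l\in\mathbb R^{m\times q_l},\quad R_d^l\in\mathbb R^{q_l\times m},\quad U\in\mathbb R^{m\times D},$$
where $R_V^{l,h}$ takes the place of $M^{l,h}$. It starts from $\tilde X^0=X^0E$ and outputs $\tilde X^LU$.

**Definition 2.1** ([1]). A fixed model *simulates* a target if some $E\in\mathbb R^{D\times m}$ makes their outputs equal on all inputs of all lengths. It is *universal* for a shape if it simulates every target of that shape.

All our lower bounds allow arbitrary hidden widths $q_l$.

### 2.3 Activations

**Definition 2.2.** A continuous $\sigma:\mathbb R\to\mathbb R$ is *power-like* if $\sigma(0)=0$ and, for $t>0$, both $\sigma(t)$ and $\sigma(-t)$ are finite complex linear combinations of functions $t^\alpha(\log t)^k$, with $\alpha\in\mathbb C$ and integers $k\ge0$.

Examples are ReLU, leaky ReLU, powers of ReLU, and polynomials without constant term.

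**Definition 2.3.** An activation is of *logistic type* if $\sigma(t)=P(t)+ct^p\tanh Q(t)$, where $P,Q$ are polynomials, $Q$ is odd and strictly increasing, $c\neq0$, and $p\ge0$ is an integer.

Examples are SiLU, the sigmoid, tanh, and the usual tanh form of GELU.

## 3 Constructing universal transformers

### 3.1 Non-gated MLPs

In [1], the target's outgoing MLP weights are placed in the linear branch of each gated unit. Without that branch, they must pass through the activation.

**Theorem 3.1** (Non-gated universal transformer). *Let $\sigma$ be continuous.*

1. *If $\sigma$ is power-like, every non-gated shape has a universal transformer with weights in $\{0,\pm1\}$ and $m=O((\kappa Hr)^L(D+d))$. The constant $\kappa\ge2$ depends only on $\sigma$, and $\kappa=2$ for ReLU.*
2. *Otherwise, no non-gated shape with $L=1$ has a universal transformer, for any $m$.*

**Proof sketch.** Both directions reduce to the identity
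$$v\,\sigma(t)=\sum_{i=1}^\kappa\lambda_i\,\sigma\big(a_i(v)\,t\big)\qquad\text{for all }t\in\mathbb R. \tag{1}$$
The $\lambda_i$ are fixed weights, and the $a_i(v)$ come from the embedding. For ReLU, take $\lambda=(1,-1)$ and $a(v)=(v_+,(-v)_+)$. Appendix A proves the following lemma and deduces the theorem.

**Lemma 3.2** (Scaling). *For continuous $\sigma$, the following are equivalent.*

- *(a) $\sigma$ is power-like.*
- *(b) For some $\kappa$ and $\lambda\in\{\pm1\}^\kappa$, (1) has a solution $a(v)\in\mathbb R^\kappa$ for every real $v$.*
- *(c) For some $\kappa$ and $\lambda\in\mathbb R^\kappa$, (1) has a solution $a(v)\in\mathbb R^\kappa$ for uncountably many real $v$.*

For common activations, the obstruction does not depend on having one layer or a fixed unembedding.

**Proposition 3.3.** *Consider any non-gated shape.*

1. *For GELU, SiLU, softplus, the sigmoid and tanh, no fixed model is universal, even if it may have more layers and heads than the targets.*
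2. *If $\sigma$ is of logistic type and $L\ge2$, no fixed model is universal, even if $U$ may depend on the target.*

### 3.2 Polynomial embedding dimension

A gate and identity (1) each yield a construction of exponential size. Using them together yields one of polynomial size.

**Theorem 3.4** (Power-like gates). *If $\sigma$ is power-like, every gated shape has a universal transformer with weights in $\{0,\pm1\}$, embedding dimension $m=HDN$, and hidden widths $q_l=\kappa HrD^2N$, where*
$$N=1+L\,(2HdD+\kappa H^2rD^3).$$

**Construction.** We describe the target by a list $\theta\in\mathbb R^N$ and maintain the state $(\theta_1X^l,\dots,\theta_NX^l)$. The difficulty is to apply the current weights to all $N$ copies without storing their products with the entries of $\theta$. We use (1) to move *every* current value and MLP weight inside the activation. The linear branch then carries only the factor $\theta_p$, so the state regenerates itself at each layer.

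A similar regeneration is possible without a gate.

**Theorem 3.5** (Powers of ReLU). *Let $\sigma(t)=t_+^k$ for a fixed integer $k\ge2$. Every non-gated shape has a universal transformer with $m=HDN^3$ and $q_l=O(rDN^3)$, where $N=1+2LD(2Hd+Hr+r)$.*

Both theorems are proved in Appendix B.

## 4 Optimality

For smooth gates such as SwiGLU, the base $2Hr$ in [1] can be lowered to $Hr$, and no further.

**Theorem 4.1** (Gates of logistic type). *If $\sigma$ is of logistic type, every gated universal transformer has*
$$m\ge(Hr)^LD,$$
*even if it may use any number of heads of any dimension. Conversely, if $Hr\ge2$, then for every activation there is a gated universal transformer with $m\le(Hr)^L(D+2+4d/r)$.*

**Proof sketch.** We work backward from the output, extracting the coefficient of one neuron and one head in each layer. The product of the target's weights along each of the $(Hr)^L$ paths turns out to be a linear function of $E$, drawn from a fixed finite set. These products are linearly independent.

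A simpler version of the count shows that Theorem 3.5 fails for $k=1$.

**Proposition 4.2** (ReLU). *If $D,d,r\ge2$, every non-gated ReLU universal transformer has $m\ge(r-1)^L$, even if it may have more layers and heads than the targets.*

Finally, the dependence on $L$ in Theorem 3.4 is optimal, and it requires special weights.

**Theorem 4.3** (Random weights). *Let the MLP be ReGLU, or non-gated with $\sigma(t)=t_+^k$ for an integer $k\ge2$. Fix a shape.*

1. *Every universal transformer has $m\ge HL$.*
2. *There is a single target such that, for every $m<H^L$ and all hidden widths, the weights of the fixed models that simulate it form a Lebesgue-null set.*

Thus, for ReGLU with $H\ge2$ and $H,D,d,r$ held constant, designed weights need dimension $\Theta(L)$. Absolutely continuous random weights need dimension $2^{\Theta(L)}$, where the upper bound is [1, Theorem E.3].

**Proof sketch.** If random weights succeed, then every small change in the weights can be undone by changing $E$. A value matrix can be changed so as to affect only one of $H$ branches. Hence $E$ must control each branch separately, and by induction it must control all $H^L$ paths separately.

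The proofs of these results and of Proposition 3.3 are in Appendices C–E.

## 5 Conclusion and future work

The activation decides whether a universal transformer exists, whether it can be small, and whether random weights are competitive with designed ones.

Our results concern exact simulation on real inputs. They do not rule out small approximate simulators, or small simulators over a finite vocabulary. Residual connections and normalization are not covered. Within the model, we leave open the exact base of the exponent for ReLU. We also ask whether Theorem 4.1 extends to every gate that is not power-like, apart from degenerate cases such as constants. GeGLU with the exact Gaussian distribution function is the first case to settle.

## A Proof of Theorem 3.1 (non-gated universal transformer)

### A.1 The scaling lemma

We use two classical facts.

- Every closed translation-invariant subspace of $C(\mathbb R,\mathbb C)$, under locally uniform convergence, is the closed span of the functions $s^ke^{\alpha s}$ that it contains [15].
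- The common zero set of finitely many real-analytic functions is a countable union of connected analytic submanifolds [16].

*Proof of Lemma 3.2.* We may assume $\sigma\not\equiv0$. Clearly (b) implies (c).

**(a) implies (b).** The real span $V$ of the functions $\sigma(a\,\cdot)$, $a>0$, has finite dimension $k$. On $V$, pointwise convergence is norm convergence. So the dilations $\Delta_sf=f(e^s\,\cdot)$ form a continuous one-parameter group, and the curve $\gamma(s)=\Delta_s\sigma$ is smooth. Every $f\in V$ is continuous and vanishes at $0$, so $\Delta_sf\to0$ as $s\to-\infty$.

A linear functional that annihilates every $\gamma'(s)$ is constant on $\gamma$. The constant is zero, so the functional is zero. Hence some $\gamma'(s_1),\dots,\gamma'(s_k)$ form a basis of $V$. By the inverse function theorem,
$$\Sigma=\Big\{\sum_{i=1}^k\gamma(s_i)-\sum_{i=1}^k\gamma(s_i'):\ s,s'\in\mathbb R^k\Big\}$$
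contains a neighborhood of $0$. It is invariant under every $\Delta_s$, and every element of $V$ can be dilated into that neighborhood. Thus $\Sigma=V$, which gives (b) with $\kappa=2k$.

**(c) implies (a).** Setting $t=0$ for two values of $v$ gives $\sigma(0)=0$. Pass to an uncountable set of $v$ on which the signs of the $a_i(v)$ are constant, and discard the terms with $a_i=0$. Let $f(s)=\sigma(e^s)\pm\sigma(-e^s)$, with either sign. Then
$$v f(s)=\sum_i\mu_i f(s+b_i),\qquad b_i=\log|a_i(v)|,$$
where $\mu_i=\pm\lambda_i$ does not depend on $v$. It suffices to show that $f$ is a finite combination of functions $s^ke^{\alpha s}$.

Every element of the closed span $\mathcal T$ of the translates of $f$ satisfies the same equations. If $s^ke^{\alpha s}\in\mathcal T$, then
$$\chi(z)=v-\sum_i\mu_ie^{b_iz}$$
vanishes to order greater than $k$ at $\alpha$. When $v$ is not a subset sum of the $\mu_i$, we have $\chi\not\equiv0$. So each $\alpha$ occurs with finitely many $k$. By [15], it remains to show that finitely many $\alpha$ occur.

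Suppose $\binom{\kappa+1}2+1$ exponents occur. The pairs $(b,v)$ satisfying $\chi(\alpha)=0$ for all of them form a real-analytic set, on which $v$ takes uncountably many values. By [16], this set contains an analytic arc $(b(y),v(y))$ with $v'\not\equiv0$. Along the arc,
$$v'=\alpha\sum_i\mu_ib_i'e^{\alpha b_i}.$$
Let $\beta_1,\dots,\beta_J$ be the distinct nonzero functions among the $b_i'$, with primitives $B_j$. For each chosen $\alpha$, the functions $v',\beta_1e^{\alpha B_1},\dots,\beta_Je^{\alpha B_J}$ are linearly dependent, so their Wronskian vanishes.

After division by $e^{\alpha\sum_jB_j}$, the Wronskian is a polynomial in $\alpha$ of degree at most $\binom{J+1}2$. Its coefficient in that degree is
$$v'\prod_j\beta_j^2\prod_{i<j}(\beta_j-\beta_i),$$
which is nonzero at some $y$. At that point, a nonzero polynomial has more roots than its degree, a contradiction. ∎

### A.2 The construction

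We adapt the backward construction of [1, Appendix E]. We arrange that $\tilde X^l=[X^lC_l,\,0]$ for target-dependent matrices $C_l\in\mathbb R^{D\times s_l}$, starting from $C_L=I_D$.

Suppose a fixed MLP can produce $X^lC_l$ from the columns $S^lw_1,\dots,S^lw_K$, where the vectors $w_i\in\mathbb R^D$ depend on the target. Let $C_{l-1}$ consist of the columns of all $W_Q^{l,h},W_K^{l,h}$ and all vectors $M^{l,h}w_i$. Coordinate selectors $R_Q^{l,h},R_K^{l,h}$ then reproduce $A^{l,h}$. If column $i$ of $R_V^{l,h}$ selects the coordinate of $M^{l,h}w_i$, then column $i$ of $\tilde S^l$ is $S^lw_i$. Therefore
$$s_{l-1}=2Hd+HK. \tag{2}$$
In our applications $K\ge s_l$. So we may take $m=s_0$ and $E=C_0$, and let $U$ select the first $D$ coordinates.

*Proof of Theorem 3.1.* For part 1, let $c$ be a column of $C_l$. By (1),
$$X^lc=\sum_j(o_jc)\,\sigma(S^lg_j)=\sum_{j,i}\lambda_i\,\sigma\big(a_i(o_jc)\,S^lg_j\big).$$
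So $K=\kappa rs_l$, and (2) gives the bound.

For part 2, use the one-token input $(t,0,\dots,0)$. For every $v$, some target has first output coordinate $v\sigma(t)$. The fixed model gives $\sum_i\lambda_i\sigma(a_it)$, where $\lambda$ is the first column of $R_d^1U$ and only $a$ depends on $E$. Universality therefore implies condition (c) of Lemma 3.2. ∎

## B Proofs of Theorems 3.4 and 3.5 (polynomial embedding dimension)

Within layer $l$, write $Y^h=A^{l,h}X^{l-1}$. A subscript on $X^l$ or $Y^h$ denotes a column.

*Proof of Theorem 3.4.*

**Define the embedding.** For each layer, and for $j\in[r]$, $h\in[H]$ and $b,e\in[D]$, put
$$c_{jhbe}=(M^{l,h}u_j)_b\,(o_j)_e.$$
Let $\theta$ list the number $\theta_1=1$, the entries of all query and key matrices, and the entries of all vectors
$$a_i(c_{jhbe})\,M^{l,h'}g_j,\qquad i\in[\kappa],\ h'\in[H],$$
over all layers. The list has length $N$. Set $E=[\theta_1I_D,\dots,\theta_NI_D,\,0]$. We show by induction that $\tilde X^l=[\theta_1X^l,\dots,\theta_NX^l,\,0]$.

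**Define the attention.** Each column of $X^{l-1}W_Q^{l,h}$ or $X^{l-1}W_K^{l,h}$ is a sum of $D$ columns of $\tilde X^{l-1}$ in fixed positions. So $\{0,1\}$-valued query and key matrices reproduce $A^{l,h}$. Let $R_V^{l,h}$ copy the first $DN$ coordinates into the $h$-th of $H$ blocks. The columns of $\tilde S^l$ are then all the $\theta_pY^h_b$.

**Define the MLP.** Expanding $S^lu_j$ and applying (1) gives
$$\theta_pX^l_e=\sum_{j,h,b}c_{jhbe}\,\sigma(S^lg_j)\odot\theta_pY^h_b=\sum_{j,h,b,i}\lambda_i\,\sigma\big(a_i(c_{jhbe})S^lg_j\big)\odot\theta_pY^h_b.$$
Use one neuron for each tuple $(p,e,j,h,b,i)$. Its linear input is a column of $\tilde S^l$, and its outgoing weight is $\lambda_i$. Its gate input is
$$a_i(c_{jhbe})S^lg_j=\sum_{h',b'}\big(a_i(c_{jhbe})M^{l,h'}g_j\big)_{b'}\,Y^{h'}_{b'}.$$
Each coefficient here is an entry of $\theta$, so the gate input is a sum of columns of $\tilde S^l$ in fixed positions. This restores the invariant. Finally, $U$ selects $\theta_1X^L=X^L$. ∎

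*Proof of Theorem 3.5.* Let $\theta\in\mathbb R_{\ge0}^N$ list the number $1$ and the positive and negative parts of all entries of $W_Q^{l,h}$, $W_K^{l,h}$, $M^{l,h}W_g^l$ and $W_d^l$. The state holds $\mu X^l$ for each of the $N^3$ products $\mu$ of three entries of $\theta$. As above, fixed attention weights make $\tilde S^l$ hold every $\mu Y^h$.

We must compute $\mu X^l_e=\sum_j\mu\,(o_j)_e\,\sigma(S^lg_j)$. Each coefficient is a difference of two numbers of the form $ab$, where $a,b\ge0$ are products of two entries of $\theta$. Put $z=(a,b,1,\dots,1)\in\mathbb R^k$ and $z_I=\sum_{i\in I}z_i$. Polarization and positive homogeneity give
$$k!\,ab\,\sigma(t)=\sum_{I\subseteq[k]}(-1)^{k-|I|}\sigma(z_It).$$
Every entry of $z_IM^{l,h}g_j$ is a fixed linear combination of products of three entries of $\theta$. So $z_IS^lg_j$ is a fixed linear combination of columns of $\tilde S^l$. Hence $2^{k+1}rDN^3$ neurons restore the invariant. ∎

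## C Tools for the lower bounds

**Lemma C.1** (Counting). *Let $\Gamma_1,\dots,\Gamma_K$ be distinct monomials in real variables $\omega$, and let $\Pi\subset\mathbb R^m$ be finite. Suppose that for every $\omega$ in a nonempty open set there is $\xi\in\mathbb R^m$ with $\Gamma_i(\omega)\in\{\langle\xi,\pi\rangle:\pi\in\Pi\}$ for all $i$. Then $m\ge K$.*

*Proof.* The vector $(\Gamma_i(\omega))_i$ lies in one of finitely many subspaces of dimension at most $m$. If $m<K$, each subspace imposes a nonzero polynomial equation on $\omega$. Finitely many such zero sets cannot cover an open set. ∎

A *two-token input* has first column $x=(x_1,x_2)$ and all other entries zero. If the state has rows $\xi_1,\xi_2$, then row $i$ after attention is
$$\tfrac12\sum_h\big[\xi_1+\xi_2+\tanh(\tilde f_{h,i})(\xi_1-\xi_2)\big]R_V^h,\qquad \tilde f_{h,i}=\tfrac12\big\langle\xi_iR_Q^h,(\xi_1-\xi_2)R_K^h\big\rangle. \tag{3}$$

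Let $\mathcal O_{-1}=\mathbb R$. For $k\ge0$, let $\mathcal O_k$ be the $\mathbb R[x_1,x_2]$-algebra generated by the functions $\tanh f$ with $f\in\mathcal O_{k-1}$. These are increasing rings of analytic functions on $\mathbb R^2$, so they have no zero divisors. Let $\mathcal O$ be their union.

Ax's theorem [14, Theorem 3] gives the following. If real-analytic functions $f_1,\dots,f_s$ on a connected open set are $\mathbb Q$-linearly independent modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})\ge s+\operatorname{rank}(\partial f_i/\partial x_j),$$
where the rank is the generic rank.

**Lemma C.2** (Independence and shifts).

1. *If $f_1,\dots,f_s\in\mathcal O$ are $\mathbb Q$-linearly independent modulo constants, then $x_1,x_2,e^{f_1},\dots,e^{f_s}$ are algebraically independent over $\mathbb R$. The same holds with $\tanh f_i$ in place of $e^{f_i}$.*
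2. *Let $\ell:\mathcal O\to\mathbb R$ be $\mathbb Q$-linear and zero on constants. For each real $t$ there is an $\mathbb R[x_1,x_2]$-algebra endomorphism $\Theta_t$ of $\mathcal O$ with $\Theta_t(\tanh f)=\tanh(f+t\ell(f))$ for all $f\in\mathcal O$.*

*Proof.* For part 1, enlarge the list, keeping it independent, until its rational span modulo constants contains $x_1,x_2$ and every argument of tanh used to build the $f_i$. The Jacobian now has rank $2$, and every $f_i$ is algebraic over $\mathbb R(x_1,x_2,e^{f_1},\dots,e^{f_s})$. By Ax's theorem, this field has transcendence degree $s+2$. Also $\mathbb R(\tanh f)=\mathbb R(e^{2f})$.

By part 1, exponentials $e^f$ whose exponents are distinct modulo constants are linearly independent over $\mathbb R[x_1,x_2]$. So $e^f\mapsto e^{t\ell(f)}e^f$ defines an automorphism of the algebra they span. It extends to the fraction field, which contains $\mathcal O$, and it acts on $\tanh f$ as stated. ∎

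**Lemma C.3** (Coefficient extraction). *Let $g\in\mathcal O_k\setminus\mathcal O_{k-1}$, and let $F=a_0+\sum_ia_i\tanh f_i$ with all $a_i,f_i\in\mathcal O_k$. Then*
$$[g]F:=\sum_{f_i=g}a_i-\sum_{f_i=-g}a_i$$
*depends only on the function $F$. If $[g]F\ne0$, then no nonconstant real polynomial in $F$ lies in $\mathcal O_k$.*

*Proof.* Merge terms so that $f_1=g$ and $f_i\ne\pm g$ for $i>1$. Suppose $a_1\ne0$. Choose $\ell$ to vanish on $\mathcal O_{k-1}$, with $\ell(g)=1$. Then $\Theta_t$ fixes $\mathcal O_k$ pointwise. Choose a point $x$ where $a_1(x)\ne0$ and $f_i(x)\ne\pm g(x)$ for $i>1$. We have
$$(\Theta_tF)(x)=a_0(x)+\sum_ia_i(x)\tanh\big(f_i(x)+t\ell(f_i)\big).$$
The constant $1$ and the functions $\tanh(\alpha t+\beta)$, with $\alpha\ne0$ and the pairs $(\alpha,\beta)$ distinct up to sign, are linearly independent [10]. So the displayed function of $t$ is continuous and nonconstant. Every nonconstant polynomial in it is also nonconstant, which proves the second claim.

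In particular, $a_1\ne0$ implies $F\ne0$. Applying this to the difference of two representations proves the first claim. ∎

## D Proofs of Theorem 4.1 and Propositions 3.3 and 4.2

### D.1 Gates of logistic type

*Proof of Theorem 4.1.*

**Upper bound.** In Appendix A.2, write $X^lc=\sum_j\sigma(S^lg_j)\odot(o_jc)S^lu_j$. The gate inputs do not depend on $c$, so $K=r+rs_l$. By (2),
$$s_0=(Hr)^LD+(2Hd+Hr)\frac{(Hr)^L-1}{Hr-1}\le(Hr)^L(D+2+4d/r).$$

**Choose the targets.** We use targets that act on the first coordinate only. Head $h$ has scores $2h\,y_iy_{i'}$ and value weight $w_{l,h}\ne0$. Neuron $j$ has gate weight $j$, linear weight $1$ and outgoing weight $v_{l,j}\ne0$. The last MLP writes in a direction $z\in\mathbb R^D$.

On a two-token input, put $y^0=x$ and $\delta^l=y_1^l-y_2^l$. Then
$$S_i^l=\tfrac12\sum_hw_{l,h}\big[y_1^{l-1}+y_2^{l-1}+\delta^{l-1}\tanh(h\,y_i^{l-1}\delta^{l-1})\big],\qquad y_i^l=\sum_jv_{l,j}\,\sigma(jS_i^l)\,S_i^l,$$
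and output row $i$ is $y_i^Lz$. In both the target and the fixed model, the entries after attention $l$ lie in $\mathcal O_{2l-1}$, and those after MLP $l$ lie in $\mathcal O_{2l}$.

**Extract the target's coefficients.** We show by induction that $y_1^l,y_2^l$ are linearly independent over $\mathbb R$ and that $(\delta^l)^2\notin\mathcal O_{2l-1}$. This holds for $l=0$. Assume it for $l-1$, and put
$$\phi_h=h\,y_1^{l-1}\delta^{l-1},\qquad\psi_j=Q(jS_1^l).$$
Swapping $x_1$ and $x_2$ preserves every $\mathcal O_k$, and the sum of $\phi_1$ and its swap is $(\delta^{l-1})^2$. Hence $\phi_h\in\mathcal O_{2l-2}\setminus\mathcal O_{2l-3}$. By linear independence, the $2H$ arguments $h\,y_i^{l-1}\delta^{l-1}$ are distinct up to sign. So
$$[\phi_h]S_1^l=\tfrac12w_{l,h}\delta^{l-1},\qquad[\phi_h]S_2^l=0. \tag{4}$$
Since $S_2^l$ is the swap of $S_1^l$, it follows that they are linearly independent. Lemma C.3 also gives $\psi_j\in\mathcal O_{2l-1}\setminus\mathcal O_{2l-2}$. As $Q$ is odd and injective, the functions $Q(jS_i^l)$ are distinct up to sign. So
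$$[\psi_j]y_1^l=c\,(jS_1^l)^p\,v_{l,j}S_1^l,\qquad[\psi_j]y_2^l=0. \tag{5}$$
This gives the independence of $y_1^l,y_2^l$ in the same way. Lemma C.3, applied to $\delta^l$, completes the induction.

**Extract the fixed model's coefficients.** A *probe* is a real linear functional on $2\times m$ matrices. Suppose a probe $\pi$ satisfies
$$\pi(\tilde X^l)=\gamma\,y_1^l+\gamma'y_2^l$$
for real numbers $\gamma,\gamma'$. The left side is $\sum_\nu\lambda_\nu\sigma(\tilde g_\nu)\tilde u_\nu$, where $\nu$ ranges over token-neuron pairs. The numbers $\lambda_\nu$ are determined by $\pi$ and $R_d^l$, and $\tilde g_\nu,\tilde u_\nu$ are fixed probes of $\tilde S^l$.

Apply $[\psi_j]$. Only the terms with $\tilde g_\nu=\pm jS_1^l$ contribute. Using (5) and cancelling $c(jS_1^l)^p$, we get
$$\sum_{\nu:\ \tilde g_\nu=\pm jS_1^l}\pm\lambda_\nu\tilde u_\nu=\gamma\,v_{l,j}S_1^l. \tag{6}$$
The left side is a probe of $\tilde S^l$, determined by $\pi$, a subset and a choice of signs.

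Expand this probe by (3) and apply $2[\phi_h]$. This again selects a signed subset of finitely many terms. By (4), we obtain a probe $\pi'$ with
$$\pi'(\tilde X^{l-1})=\gamma\,v_{l,j}w_{l,h}\,(y_1^{l-1}-y_2^{l-1}). \tag{7}$$
The probe $\pi'$ belongs to a finite set that depends only on $\pi$ and the fixed weights.

**Count.** Start from output entry $(1,e)$, for which $\gamma=z_e$. Apply (7) down to layer $0$, and set $x=(1,0)$. Each of the $(Hr)^LD$ distinct monomials
$$z_e\prod_{l=1}^Lv_{l,j_l}w_{l,h_l}$$
is then the inner product of the first row of $E$ with a vector from a fixed finite set. Lemma C.1 gives the bound. The number and dimension of the fixed model's heads were never used. ∎

### D.2 Non-gated MLPs

*Proof of Proposition 3.3.* For part 1, each listed activation is within bounded distance of $\sigma_\infty(t)=t_+$ or of $\sigma_\infty=0$. On one token, attention is linear. Since $\sigma_\infty$ is Lipschitz, replacing $\sigma$ by $\sigma_\infty$ changes the fixed model's output by at most a constant $K$, independent of $E$ and the input. The resulting model is positively homogeneous.

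Let $f$ be the $L$-fold composition of $\sigma$. For each $v$, some target computes $vf(t)$. Universality gives $|v|\,|f(2t)-2f(t)|\le3K$ for all $v$, so $f(2t)=2f(t)$. Since $f$ is differentiable at $0$, it is linear. But $f$ is nonconstant and bounded below, a contradiction.

For part 2, use the targets of Appendix D.1 with $z_1=1$ and without the linear factor $S_i^l$. The induction is unchanged, except that (5) loses its last factor. Apply $[\psi_1]$ to output entry $(1,1)$. The result is nonzero, so whatever $U$ is, some last-layer neuron has input $\pm S_1^L$.

Applying $2[\phi_1]$ to this input gives a probe, from a fixed finite set, with $\pi(\tilde X^{L-1})=w_{L,1}\delta^{L-1}$. At layer $L-1$, equation (6) now reads
$$\textstyle\sum\pm\lambda_\nu=w_{L,1}v_{L-1,1}.$$
The left side has finitely many possible values, while the right side can be any nonzero number. ∎

*Proof of Proposition 4.2.* We use the folding construction of [17] on the one-token input $(t,1,0,\dots,0)$. Let attention preserve the first two coordinates, and let one neuron pass on the second. The other $k=r-1$ neurons apply to the first coordinate a continuous function that vanishes at $0$ and has an arbitrary slope $\omega_{l,j}$ on $I_j=(\frac{j-1}k,\frac jk)$, for $j\in[k]$.

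When $\omega_{l,j}=(-1)^{j-1}k$, each layer maps every $I_j$ onto $(0,1)$. So for all nearby $\omega$ and every $(j_1,\dots,j_L)$, there is an interval of $t$ on which the input to layer $l$ lies in $I_{j_l}$ for all $l$. The output slope there is $\prod_l\omega_{l,j_l}$.

At every input, the fixed model's first output coordinate equals one of finitely many fixed linear functions of $X^0E$. One of them agrees with the target at infinitely many points of the interval, and so has the same slope in $t$. Lemma C.1, applied to the first row of $E$, gives $m\ge k^L$. ∎

## E Proof of Theorem 4.3 (random weights)

Set $k=2$ for ReGLU. Let $b=(b_{l,h})$ be positive and $\mathbb Q$-linearly independent. The target $T_b$ acts on the first coordinate, with scores $2b_{l,h}y_iy_{i'}$, one active neuron per layer, and value and neuron weights equal to $1$. On positive two-token inputs it computes
$$y_i^l=\Big(\tfrac12\sum_h\big[y_1^{l-1}+y_2^{l-1}+\delta^{l-1}\tanh f_{l,h,i}\big]\Big)^k,\qquad f_{l,h,i}=b_{l,h}\,y_i^{l-1}\delta^{l-1}, \tag{8}$$
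where $y^0=x$ and $\delta^l=y_1^l-y_2^l$. We use (8) to define these functions on all of $\mathbb R^2$.

Suppose a fixed model with weights $R$, including $U$, simulates $T_b$. Let $\xi$ be the first row of $E$.

### E.1 The attention scores are forced

**Remove the kinks.** A *mask* is a set of layer-token-neuron triples. For a mask $K$, let $\Omega_K$ be the interior of the set of positive $x$ at which exactly the triples in $K$ have positive activation input.

The union of the $\Omega_K$ is dense in the positive quadrant. Indeed, a continuous function on an open set is either nonpositive throughout or positive on a nonempty open subset, and we can shrink once for each triple. Since there are finitely many masks, some $\Omega_K$ has $(1,1)$ in its closure.

For this $K$, form the *masked model* by replacing $t_+$ with $t$ on $K$ and with $0$ elsewhere. All its entries lie in $\mathcal O$. Its first output column agrees with $(y_1^L,y_2^L)$ on $\Omega_K$, and hence on $\mathbb R^2$ by analyticity. Let $\tilde f$ be the list of its $2HL$ tanh arguments in (3).

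Replace each tanh in the masked model and in (8) by a variable $\tau_{l,h,i}$. This defines polynomial maps $\Psi_{R,\xi}$ and $\Psi_*$ with
$$\Psi_{R,\xi}(x,\tanh\tilde f)=\Psi_*(x,\tanh f). \tag{9}$$
Let $\tau^0$ be given by $\tau_{l,h,1}=1$ and $\tau_{l,h,2}=-1$, so that each token attends only to itself.

**Lemma E.1.** *We have $\tilde f=Gf$ for some $G\in\mathrm{GL}_{2HL}(\mathbb Q)$. Moreover, $\Psi_{R,\xi}$ belongs to a countable set that depends only on $b$.*

*Proof.* At $\tau^0$, the target has $y_i^l=c_lx_i^{k^l}$ with $c_l>0$. At $x=(2,1)$ and $\tau=\tau^0$, the derivative of $y_i^L$ in $\tau_{l,h,i}$ is positive. So $\Psi_*$ depends on every variable $\tau_{l,h,i}$.

Next, the entries of $f$ are $\mathbb Q$-linearly independent modulo constants. Assume this for the layers below $l$. By Lemma C.2, a relation among the layers up to $l$ is a polynomial identity in $(x,\tau)$, so we may evaluate it at $\tau^0$. There $f_{l,h,i}$ becomes
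$$b_{l,h}\,c_{l-1}^2\,x_i^s(x_1^s-x_2^s),\qquad s=k^{l-1}.$$
Different layers give different positive degrees. Within a layer, independence follows from the choice of $b$. So the relation is trivial.

Suppose some entry of $f$ lies outside the rational span of $\tilde f$ and the constants. Choose $\ell$ to vanish on that span but not on that entry. Then $\Theta_t$ fixes the left side of (9), so
$$\Psi_*(x,\tanh f)=\Psi_*\big(x,\tanh(f+t\ell(f))\big).$$
Letting $t\to\infty$ replaces at least one tanh on the right by $\pm1$. By algebraic independence, $\Psi_*$ does not depend on the corresponding variable, a contradiction.

Both lists have $2HL$ entries, so they are bases of the same rational space modulo constants. All entries vanish at $x=0$, so $\tilde f=Gf$. Finally, $x$ and $\tanh(Gf)$ are algebraically independent. Hence (9) determines $\Psi_{R,\xi}$ from $G$ and $b$. ∎

*Proof of part 1.* At $x=(2,1)$, induction in (8) gives $y_1^l>y_2^l>0$. So the map $b\mapsto(f_{l,h,1}(2,1))_{l,h}$ has a triangular Jacobian with positive diagonal. Almost every positive $b$ is $\mathbb Q$-linearly independent, so the images of such $b$ form a set of positive measure in $\mathbb R^{HL}$.

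If the model is universal, the identity $f=G^{-1}\tilde f$ places this set in countably many smooth images of $\mathbb R^m$, one for each pair $(K,G)$. Therefore $m\ge HL$. ∎

### E.2 Random weights require control of every path

Fix one $b$, and suppose the set of $R$ that simulate $T_b$ is not null. We show that $m\ge H^L$.

**Reduce to one token.** In $\Psi_{R,\xi}$, set $x=(1,0)$, $\tau_{l,h,2}=-1$ and $\tau_{l,h,1}=2a_{l,h}-1$. The second token stays zero. The first evolves by
$$\xi^0=\xi,\qquad\xi^l=\zeta_l\Big(\xi^{l-1}\sum_ha_{l,h}R_V^{l,h}\Big)R_d^l,$$
where the polynomial map $\zeta_l$ gives its masked hidden units. Let $\Phi_{R,\xi}(a)=(\xi^LU)_1$.

We claim that $\Phi_{R,\xi}(\mathbf 1)\ne0$. At $\tau^0$ the first token ignores the second, so this value is the first entry of $\Psi_{R,\xi}((1,1),\tau^0)$. Since $(1,1)$ lies in the closure of $\Omega_K$, the masked and original models have the same states there. In particular, the two rows agree at every layer, and by (3) changing $\tau$ has no effect. The value is therefore $y_1^L(1,1)>0$.

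**Choose the embedding smoothly.** By Lemma E.1, there are one mask and one polynomial $\Phi_*$, with $\Phi_*(\mathbf 1)\ne0$, such that
$$\{R:\ \Phi_{R,\xi}=\Phi_*\text{ for some }\xi\}$$
is not null. This set is semialgebraic, so it has nonempty interior. A semialgebraic relation admits a semialgebraic choice function, and such a function is $C^1$ outside a set of lower dimension [18, Chapters 6 and 7]. So on some open set of weights there is a $C^1$ map $\xi(R)$ with $\Phi_{R,\xi(R)}=\Phi_*$.

**Build a tree.** Choose a basis $a^1,\dots,a^H$ of $\mathbb R^H$ so close to the all-ones vector that $\Phi_*(a^{h_1},\dots,a^{h_L})\ne0$ for all $(h_1,\dots,h_L)$. Put $B^{l,h}=\sum_{h'}a^h_{h'}R_V^{l,h'}$. This is an invertible linear change of coordinates on the weights.

Define $F_l:\mathbb R^m\to\mathbb R^{H^{L-l}}$ by
$$F_L(\eta)=(\eta U)_1,\qquad F_{l-1}(\eta)=\Big(F_l\big(\zeta_l(\eta B^{l,h})R_d^l\big)\Big)_{h\in[H]}.$$
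Each $F_l$ maps $0$ to $0$ and depends only on the weights after layer $l$. The vector $F_0(\xi(R))$ is constant in $R$ and has no zero entry.

**Lemma E.2.** *Let $\eta(R)$ be $C^1$ on an open set of weights. If $F_l(\eta(R))$ is constant and has no zero entry, then the derivative of $F_l$ at $\eta(R)$ is surjective.*

*Proof.* We use backward induction. For $l=L$, the first column of $U$ must be nonzero, which proves the claim.

Assume the claim for $l$, and let $\eta(R)$ satisfy the hypothesis for $l-1$. Put
$$s_h=\eta B^{l,h},\qquad\eta_h=\zeta_l(s_h)R_d^l.$$
Each $\eta_h(R)$ satisfies the hypothesis for $l$, so $F_l$ has surjective derivative at $\eta_h$. Since the outputs are nonzero, $\eta\ne0$ and $\zeta_l(s_h)\ne0$.

Let $I$ be the image of the derivative of $F_{l-1}$ at $\eta$. Differentiating the constant function $F_{l-1}(\eta(R))$ shows that $I$ contains every partial derivative of $F_{l-1}$ in the weights, taken with $\eta$ held fixed.

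Fix $h$. Varying $R_d^l$ moves $\eta_h$ in any direction, because $\zeta_l(s_h)\ne0$. So $I$ projects onto all of output block $h$. By the chain rule, this projection lies in the image of the derivative of $s\mapsto F_l(\zeta_l(s)R_d^l)$ at $s_h$. That derivative is therefore surjective.

Varying $B^{l,h}$ moves $s_h$ in any direction, because $\eta\ne0$, and it changes no other block. So $I$ contains every vector supported on block $h$. This holds for each $h$, so $I$ is the whole space. ∎

*Proof of part 2.* Lemma E.2 with $l=0$ gives a surjective linear map from $\mathbb R^m$ to $\mathbb R^{H^L}$. Hence $m\ge H^L$. ∎
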